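# Approximate Solution of Cubic $P_*(\tau)$-Complementarity Problems Is PromiseUEOPL-Complete for Every $\tau>0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $\tau$, linear $P_*(\tau)$-complementarity problems are solvable in polynomial time. We determine what happens for polynomial mappings when no scaled Lipschitz condition is imposed. Let $F$ be a $P_*(\tau)$-mapping on $R^n$ of degree at most three, given by its rational coefficients, together with a strictly feasible point and a tolerance written in binary. For every $\tau>0$, finding a feasible point whose gap meets the tolerance is complete for the class PromiseUEOPL. Hence it has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. The degree cannot be lowered, because a quadratic $P_*$-mapping on $R^n$ is affine. Without any complexity assumption, we give cubic problems on which feasible polygonal paths that never exceed the initial gap need exponentially many segments. We also prove that a continuously differentiable mapping on a rectangle is a $P_*(\tau)$-mapping if and only if all its Jacobians are $P_*(\tau)$-matrices.

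**Key Words.** Nonlinear complementarity problems, $P_*$-mappings, polynomial mappings, interior-point methods, computational complexity.

## 1. Introduction

For a mapping $F:R^n\to R^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0.$$

The $P_*(\tau)$-property relaxes monotonicity, which is the case $\tau=0$. Kojima et al. (Ref. 1) showed that linear $P_*(\tau)$-CPs can be solved in time polynomial in $\tau$ and the input length. The dependence on $\tau$ has recently been improved by E.-Nagy and Végh (Ref. 2) and by Ma et al. (Ref. 3). For nonlinear problems, the polynomial bounds for interior-point methods in Refs. 4–6 rest on scaled Lipschitz conditions. For strongly monotone mappings, the ellipsoid method avoids such conditions (Ref. 7).

Zhao and Han (Ref. 6) asked how the scaled Lipschitz condition can be relaxed. Their second algorithm needs only $O[n(\tau+2)\log(\mu^0/\varepsilon)]$ iterations for a $P_*(\tau)$-mapping, where $\mu^0$ is the initial gap divided by $n$. Each iteration, however, calls for an approximate solution of a nonlinear system. This leaves open whether a bound on $\tau$ makes a nonlinear problem tractable, as it does a linear one.

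We show that, under a cryptographic assumption, it does not, even for explicit cubic polynomials and arbitrarily small $\tau>0$. Our main result, Theorem 5.1, concerns cubic $P_*(\tau)$-mappings on $R^n$, with a strictly feasible point supplied and all numbers written in binary. It states that computing an approximate solution is complete for the class PromiseUEOPL of Fearnley et al. (Ref. 8). This class contains the linear CPs with arbitrary P-matrices and the problem of finding the sink of a unique sink orientation. It also contains a problem that is hard under cryptographic assumptions (Refs. 9, 10).

The closest earlier result is the completeness of a discrete fixed-point problem, specified by circuits, in Ref. 8. The existence of a natural complete problem is listed as open in Ref. 11, and the input of our problem contains no circuit. Conditional lower bounds have also been obtained for Tarski fixed points (Ref. 12) and unique Nash equilibria (Ref. 13). None of these works treats CPs with bounded $\tau$.

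In Section 2, we prove that on a rectangle the $P_*(\tau)$-property of the Jacobians implies that of the mapping. For a common value of $\tau$, this is the converse left open in Ref. 6. We also show that quadratic $P_*$-mappings on $R^n$ are affine. In Section 3, a linear change of variables turns mappings whose Jacobians have bounded triangular factors and positive pivots into $P_*(\tau)$-mappings. Section 4 develops cubic systems with such Jacobians and gives an unconditional lower bound for feasible path following. Section 5 proves the main result.

We write $e$ for the all-ones vector, $X=\mathrm{diag}(x)$ and $s_+=\max\{s,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ stand for the Euclidean and maximum norms and the induced matrix norms. A bound is *moderate* if it is at most $2^{\pi}$, where $\pi$ is a fixed polynomial in the dimensions and the binary length of the data at hand. Moderate bounds and their reciprocals can be written down in polynomial time. All parameters that we choose are rational.

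## 2. Problem Statement

A point $x$ is *feasible* if $x\ge0$ and $F(x)\ge0$, and its *gap* is $x^TF(x)$. It is *strictly feasible* if both inequalities are strict, and *centered* if in addition $XF(x)$ is a multiple of $e$.

**Definition 2.1.** See Refs. 1, 6. A pair $(p,q)\in R^n\times R^n$ is *$\tau$-admissible* if

$$p^Tq\ge-\tau\sum_i(p_iq_i)_+. \tag{1}$$

A matrix $H$ is a $P_*(\tau)$-matrix if every pair $(p,Hp)$ is $\tau$-admissible. A mapping $F$ is a $P_*(\tau)$-mapping on $\Omega$ if $(x-y,F(x)-F(y))$ is $\tau$-admissible for all $x,y\in\Omega$.

In the notation of Ref. 1, $\tau=4\kappa$. Admissibility is preserved under limits and when the products $p_iq_i$ increase. The principal minors of a $P_*(\tau)$-matrix are nonnegative (Ref. 1). Separating positive and negative products shows that (1) is equivalent to

$$p^Tq\ge-\frac{\tau}{2+\tau}\sum_i|p_iq_i|. \tag{2}$$

It is also equivalent to

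$$\|D^{-1}p-Dq\|^2\le(1+\tau)\|D^{-1}p+Dq\|^2\quad\text{for all positive diagonal }D. \tag{3}$$

Indeed, (3) says that $-4p^Tq\le\tau\|D^{-1}p+Dq\|^2$, and $\inf_{s>0}(p_i/s+sq_i)^2=4(p_iq_i)_+$. Finally, if $x,u,\bar x,\bar u\ge0$ and $(x-\bar x,u-\bar u)$ is $\tau$-admissible, then

$$x^T\bar u+\bar x^Tu\le(1+\tau)(x^Tu+\bar x^T\bar u), \tag{4}$$

because $(x_i-\bar x_i)(u_i-\bar u_i)\le x_iu_i+\bar x_i\bar u_i$.

The next theorem is a quantitative analogue of the Gale–Nikaido theorem (Ref. 14). Its proof uses Minty's parametrization (Ref. 15). For matrices, a characterization close to (3) is given in Ref. 3.

**Theorem 2.1.** Let $\Omega$ be a product of $n$ nondegenerate intervals, and let $F$ be continuously differentiable near $\Omega$. Then $F$ is a $P_*(\tau)$-mapping on $\Omega$ if and only if $F'(x)$ is a $P_*(\tau)$-matrix for every $x\in\Omega$.

**Proof.** Necessity follows from difference quotients at interior points and continuity; compare Proposition 2.1 of Ref. 6.

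For sufficiency, continuity lets us assume that $x$ and $y$ are interior to a compact box $\Omega_0\subset\Omega$. Let $\beta_i$ be a smooth function with positive derivative that maps the $i$th open side of $\Omega_0$ onto $R$. For $\eta>0$, put $F_\eta(z)=F(z)+\eta(\beta_i(z_i))_i$. Its Jacobians are $P_*(\tau)$-matrices. Fix a positive diagonal $D$ and define

$$W_\pm(z)=D^{-1}z\pm DF_\eta(z).$$

By (3), $\|W_-'(z)p\|^2\le(1+\tau)\|W_+'(z)p\|^2$ for all $p$. Since $W_+'+W_-'=2D^{-1}$, the matrix $W_+'$ is nonsingular. Moreover, $W_+:\operatorname{int}\Omega_0\to R^n$ is proper. It is therefore a covering map, and hence a diffeomorphism.

The derivative of $W_-\circ W_+^{-1}$ has norm at most $(1+\tau)^{1/2}$ on all of $R^n$, so this number is a Lipschitz constant. Thus (3) holds for $p=x-y$ and $q=F_\eta(x)-F_\eta(y)$. Let $\eta\to0$. □

**Proposition 2.1.** A polynomial $P_*(\tau)$-mapping on $R^n$ of degree at most two is affine.

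**Proof.** Let $H=\partial F'/\partial x_k$, a constant matrix. Both $H$ and $-H$ are limits of $F'(\pm se_k)/s$ as $s\to\infty$, where $e_k$ is the $k$th unit vector. So both are $P_*(\tau)$-matrices. Taking $p=e_i$ gives $H_{ii}=0$. Taking $p=e_i\pm e_j$ then gives $\operatorname{sign}H_{ij}=-\operatorname{sign}H_{ji}$. Hence $\sigma_{ijk}=\operatorname{sign}(\partial^2F_i/\partial x_j\partial x_k)$ is antisymmetric in $(i,j)$ and symmetric in $(j,k)$. Consequently,

$$\sigma_{ijk}=-\sigma_{jik}=-\sigma_{jki}=\sigma_{kji}=\sigma_{kij}=-\sigma_{ikj}=-\sigma_{ijk},$$

and all second derivatives vanish. □

The first nonlinear case is therefore the following one.

**Definition 2.2.** An instance of the *cubic complementarity problem* CCP($\tau$) consists of the rational coefficients of a mapping $F:R^n\to R^n$ of degree at most three, a rational strictly feasible point $x^0$, and a rational $\varepsilon>0$, all in binary. It is promised that $F$ is a $P_*(\tau)$-mapping on $R^n$. The task is to find a rational feasible point with gap at most $\varepsilon$.

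**Definition 2.3.** See Ref. 9. An instance of *Sink-of-Verifiable-Line* (SVL) consists of $v_0\in\{-1,1\}^m$, an integer $T=2^d-1$ in binary, and Boolean circuits $S$ and $V$. Put $v_i=S(v_{i-1})\in\{-1,1\}^m$. It is promised that, for $1\le i\le T$, we have $V(v,i)=1$ exactly when $v=v_i$. The task is to find $v_T$.

Other values of $T$ reduce to this form by adding a counter. By a reduction we mean a polynomial-time map of instances that preserves the promise, together with a polynomial-time map that recovers solutions. We use two known facts.

(F1) SVL is complete for PromiseUEOPL (Refs. 8–10). This class consists of the problems that reduce to finding the end of a path given by successor, predecessor and potential circuits, under the promise that there is only one path and that the potential increases strictly along it.

(F2) SVL has no randomized polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and subexponentially secure injective one-way functions exist (Ref. 9).

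## 3. Triangular Factors and the $P_*(\tau)$-Property

For $B\ge1$, let $\mathcal L_N(B)$ be the set of $N\times N$ matrices $L\Lambda U$ with the following properties. The factors $L$ and $U$ are unit lower and unit upper triangular, with entries of modulus at most $B$. The factor $\Lambda$ is diagonal with $\Lambda_{ii}\ge1/B$. No upper bound is placed on $\Lambda$.

Members of $\mathcal L_N(B)$ have inverses of moderate norm. Also, suppose that a matrix has moderate entries, and that its leading principal minors are positive with moderate reciprocals. Then it lies in $\mathcal L_N(B)$ for a moderate $B$, because each entry of its factors is a minor divided by a leading principal minor.

We shall use Hadamard's theorem (Ref. 16): if $G:R^N\to R^N$ is continuously differentiable and $\|G'(\xi)^{-1}\|\le C$ everywhere, then $G$ is a diffeomorphism onto $R^N$. Its inverse then has Lipschitz constant $C$. The same holds for $\|\cdot\|_\infty$.

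The first lemma combines the familiar geometric scaling of triangular matrices (see, e.g., Ref. 2) with a basis in general position.

**Lemma 3.1.** Given $N$, $B$ and $0<\tau\le1$, one can compute in polynomial time a nonsingular rational matrix $A$ such that $A^TJA$ is a $P_*(\tau)$-matrix for every $J\in\mathcal L_N(B)$.

**Proof.** Let $Q_{ij}=(2N)!/(i+j)$. This symmetric integer matrix is a multiple of a Cauchy matrix, so none of its minors vanishes. Hence any $N$ of the $2N$ rows of $I$ and $Q$ form a nonsingular integer matrix. By Cramer's rule, there is $\rho\in(0,1)$, with $1/\rho$ moderate, such that any $N$ components of $(p,Qp)$ include one of modulus at least $2\rho\|p\|$. So at least $N+1$ components are that large.

Put $c=\tau/(2+\tau)$ and $\eta=c\rho^2/2$. Choose $\sigma\in(0,1)$ with $NB\sigma\|Q\|\le\eta$, and set

$$D=\mathrm{diag}(\sigma,\sigma^2,\dots,\sigma^N),\qquad A=DQ.$$

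For $J=L\Lambda U$ we have

$$A^TJA=Q_1^T(D\Lambda D)Q_2,\qquad Q_1=(DLD^{-1})^TQ,\quad Q_2=(D^{-1}UD)Q.$$

The off-diagonal entries of $DLD^{-1}$ and $D^{-1}UD$ are at most $B\sigma$ in modulus. Thus $\|Q_1-Q\|$ and $\|Q_2-Q\|$ are at most $\eta\le\rho$.

Given $p$, let $v=Q_2p$, $w=D\Lambda Dv$ and $q=Q_1^Tw=A^TJAp$. At least $N+1$ components of $(p,v)$ have modulus at least $\rho\|p\|$. At least $N+1$ components of $(q,w)$ have modulus at least $\rho\|w\|$. Some position belongs to both sets. Since $v_iw_i\ge0$ for all $i$,

$$\sum_i|p_iq_i|+v^Tw\ge\rho^2\|p\|\|w\|.$$

Therefore

$$p^Tq=v^Tw+w^T(Q_1-Q_2)p\ge v^Tw-c\Big(\sum_i|p_iq_i|+v^Tw\Big)\ge-c\sum_i|p_iq_i|,$$

which is (2). □

**Lemma 3.2.** Let $G:R^N\to R^N$ have rational coefficients and degree at most three. Suppose that $\|G(0)\|\le B$ and $G'(\xi)\in\mathcal L_N(B)$ for all $\xi$. For $0<\tau\le1$, one can construct in polynomial time a $P_*(\tau)$-mapping $F$ on $R^{2N}$ of degree at most three, a centered point $z^0$, and an affine map $\Pi:R^{2N}\to R^N$ such that $\Pi(z^0)=0$, the gap of $z^0$ is at most $C$, and

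$$\|G(\Pi(z))\|\le C\,z^TF(z)\quad\text{for every feasible }z. \tag{5}$$

Here $C\ge1$ is moderate and depends only on $N$, $B$ and $\tau$.

**Proof.** By Hadamard's theorem, $G$ has a unique zero $\xi^*$, whose norm has a moderate bound depending only on $N$ and $B$. Take $A$ from Lemma 3.1 and a moderate $a\ge2\|A^{-1}\xi^*\|_\infty+2$. By Theorem 2.1,

$$f(x)=A^TG(A(x-ae))$$

is a $P_*(\tau)$-mapping on $R^N$. Its zero $x^*$ satisfies $e\le x^*\le(3a/2-1)e$. Choose a moderate $\nu\ge\|A^TG(0)\|_\infty+1$, and put

$$\lambda^0=\nu e-f(ae),\qquad h_i=a+a\nu/\lambda_i^0.$$

Then $0<\lambda_i^0<2\nu$, so $h-x^*\ge e$. For $z=(x,\lambda)$, define

$$F(z)=(f(x)+\lambda,\ h-x),\qquad \Pi(z)=A(x-ae).$$

At $z^0=(ae,\lambda^0)>0$, every complementary product equals $a\nu$.

If $p,l,q$ are increments of $x,\lambda,f$, the products in (1) for $F$ are $p_iq_i+p_il_i$ and $-p_il_i$. Their sum is $p^Tq$, and the sum of their positive parts is at least $\sum_i(p_iq_i)_+$. Hence $F$ is a $P_*(\tau)$-mapping.

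The point $(x^*,0)$ solves the CP. Applying (4) to this point and a feasible $z$ gives

$$e^T\lambda+e^T(f(x)+\lambda)\le(h-x^*)^T\lambda+(x^*)^T(f(x)+\lambda)\le2z^TF(z).$$

Thus $\|f(x)\|\le2z^TF(z)$, and (5) follows from $G(\Pi(z))=A^{-T}f(x)$. □

## 4. Cubic Networks and a Lower Bound for Path Following

To apply Lemma 3.2, we need cubic equations that carry out a computation and whose triangular factors remain bounded on the whole space.

**Definition 4.1.** A *network* with input vector $x$ consists of variables $t_1,\dots,t_r$ and cubic polynomials, called *gates*,

$$\phi_j=(1+\alpha_j^2\|\zeta_j\|^2+\eta_j^2t_j^2)\,t_j-c_j,\qquad \alpha_j,\eta_j\in(0,1].$$

Here $\zeta_j$ is a subvector of $(x,t_1,\dots,t_{j-1})$. The polynomial $c_j(x,t_1,\dots,t_{j-1})$ has degree at most three, and its nonlinear monomials involve only components of $\zeta_j$. We write $\Phi=(\phi_1,\dots,\phi_r)$.

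Put

$$\omega_j=\partial\phi_j/\partial t_j=1+\alpha_j^2\|\zeta_j\|^2+3\eta_j^2t_j^2\ge1.$$

For each *offset* $b\in R^r$, the equation $\Phi=b$ determines $t_1,\dots,t_r$ successively as smooth functions $t(x;b)$. They satisfy

$$|t_j|\le|c_j+b_j|/(1+\alpha_j^2\|\zeta_j\|^2), \tag{6}$$

$$dt_j=\frac{dc_j-2\alpha_j^2t_j\zeta_j^Td\zeta_j}{\omega_j},\qquad \frac{2\alpha_j^2|t_j|\|\zeta_j\|}{\omega_j}\le\frac{\alpha_j}{\eta_j}. \tag{7}$$

The quotient $\|\nabla c_j\|/(1+\|\zeta_j\|^2)$ has a moderate bound, so all coefficients in (7) do too. Hence *$\partial t/\partial x$ has a moderate bound valid for all $x$ and $b$*. By (6), $\|t(x;0)\|/(1+\|x\|)$ also has a moderate bound.

**Lemma 4.1.** Consider a network with input $y\in R^n$ and an affine map $h(y,t)$ with values in $R^n$. Suppose that the Jacobian $M$ of $y\mapsto h(y,t(y;b))$ lies in $\mathcal L_n(B)$ for all $y$ and $b$. For $K\ge1$, define

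$$G(t_r,\dots,t_1,y)=(K\phi_r,\dots,K\phi_1,h).$$

Then all Jacobians of $G$ lie in $\mathcal L_{r+n}(B')$, where $B'$ is moderate and independent of $K$.

**Proof.** Every point $(y,t)$ satisfies $\Phi=b$ for some $b$. By (7), the first $r$ rows of $G'$ have the form $\Lambda_1(U_1\ \ U_2)$. Here $\Lambda_1=K\,\mathrm{diag}(\omega_r,\dots,\omega_1)\ge I$, the matrix $U_1$ is unit upper triangular, and $U_1,U_2$ have moderate entries. Let $(C_1\ \ C_2)$ be the last $n$ rows. Then $M=C_2-C_1U_1^{-1}U_2$. Writing $M=L_3\Lambda_3U_3$, we obtain the required factorization

$$G'=\begin{pmatrix}I&0\\C_1U_1^{-1}\Lambda_1^{-1}&L_3\end{pmatrix}\begin{pmatrix}\Lambda_1&0\\0&\Lambda_3\end{pmatrix}\begin{pmatrix}U_1&U_2\\0&U_3\end{pmatrix}.\qquad\square$$

A *spline program* is a straight-line program in which each operation is either a rational polynomial of degree at most two in earlier values, or the function $s\mapsto s|s|$.

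**Lemma 4.2.** Let a spline program compute a mapping $f$. Suppose that its inputs and intermediate values are bounded by $R'$ when $\|x\|_\infty\le R$. Given the program, $R'$ and $\delta>0$, one can construct in polynomial time a network, a subvector $o$ of its variables, and $b_0\in(0,1]$ such that

$$\|o(x;b)-f(x)\|_\infty\le\delta,\qquad\|o'(x;b)-f'(x)\|_\infty\le\delta$$

whenever $\|x\|_\infty\le R$ and $\|b\|\le b_0$. If the program does not use $s|s|$, the network has one gate per operation.

**Proof.** For arguments bounded by $R'+1$, each operation has a moderate gradient, and this gradient has a moderate Lipschitz constant. Suppose that each operation is changed by at most $\gamma$, in value and gradient, on this box. Induction along the program shows that all values and Jacobians change by at most $B\gamma$, for a moderate $B$, provided that $B\gamma\le1$. We use this observation twice.

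First we remove $s|s|$. After scaling, it suffices to approximate it on $[-1,1]$. Use the Newton–Schulz iteration

$$z_0=s,\qquad z_{k+1}=z_k(3-z_k^2)/2.$$

Each $z_k$ is odd in $s$. On $[0,1]$ it is increasing and concave, with values in $[0,1]$. There,

$$1-z_{k+1}=(1-z_k)^2(2+z_k)/2\le(1-z_k)^{3/2}.$$

With $\nu=(3/2)^k$, this gives $s(1-z_k)\le s(1-s)^\nu\le1/\nu$. Concavity gives

$$0\le s^2z_k'(s)\le2s\,(1-z_k(s/2))\le4/\nu.$$

So $s^2z_k$ is within $4/\nu$ of $s|s|$ in value and derivative. Polynomially many iterations give the required accuracy, and all intermediate values stay moderate.

Next, replace each polynomial operation $c_j$ by a gate, with $\zeta_j$ its arguments and $\alpha_j=\eta_j=\eta$. For $|b_j|\le1$, (6) and (7) show that the operation changes by at most $|b_j|+B\eta^2$ on the relevant box, with $B$ moderate and independent of $\eta$. Choose $\eta$ and $b_0$ small enough. □

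Lemma 4.2 says nothing about large offsets. For a polynomial of bounded degree, the next lemma controls the derivative for *all* offsets and inputs. Its first step uses the degree reduction of Bass et al. (Ref. 17).

**Lemma 4.3.** Given a rational polynomial $P(x)$ of degree at most seven, $R\ge1$ and $\delta\in(0,1)$, one can construct in polynomial time a network whose last variable $s$ has the following properties.

(a) If $\|x\|\le R$, then $|s(x;0)-P(x)|\le\delta$.

(b) For all $x$ and $b$, there is $\theta\in[0,1]$ with $\|\nabla s(x;b)-\theta\nabla P(x)\|\le\delta$.

**Proof.** *Step 1: an exact scheme.* We construct layers of variables $u^1,\dots,u^h$ and equations

$$u^\ell=c^\ell(x,u^1,\dots,u^{\ell-1})+b^\ell,\qquad\deg c^\ell\le3. \tag{8}$$

The number $h$ is bounded by an absolute constant, $u^h$ is a scalar, and $u^h-P(x)$ depends only on $b$ and vanishes for $b=0$.

We use induction on $j=\deg P$. If $j\le3$, one layer suffices. Otherwise, write $P=P_0+\sum_{i\ge1}P_iQ_i$, with one product for each monomial of degree $j$, where $\deg P_0<j$, $\deg P_i=2$ and $\deg Q_i=j-2$. By induction, parallel schemes give variables $v_i,w_i$ such that $v_i-P_i$ and $w_i-Q_i$ depend only on the offsets and vanish with them. The polynomial

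$$P_0+\sum_i(v_iQ_i+w_iP_i-v_iw_i)=P-\sum_i(v_i-P_i)(w_i-Q_i)$$

has degree at most $j-1$ in $(x,v,w)$. Apply the induction hypothesis to it. The recursion has bounded depth, so the scheme has polynomial size.

Put $\xi^\ell=(x,u^1,\dots,u^\ell)$. Differentiating (8) gives $d\xi^\ell=T_\ell\,d\xi^{\ell-1}$. Every point $\xi^h$ satisfies (8) for some $b$. Hence the last row of $T_h\cdots T_1$ equals $\nabla P(x)^T$ at *every* point.

*Step 2: gates.* Replace each equation of layer $\ell$ by a gate with $\zeta_j=\xi^{\ell-1}$ and $\alpha_j=\eta_j=\gamma$. Now $d\xi^\ell=\tilde T_\ell\,d\xi^{\ell-1}$. Put $r_\ell=(1+\|\xi^\ell\|^2)^{1/2}$ and $r_{-1}=1$. By (7), at every point,

$$\|T_\ell\|,\ \|\tilde T_\ell\|\le Br_{\ell-1}^2,\qquad\|\tilde T_\ell-T_\ell\|\le B\gamma^2r_\ell^4,$$

with $B\ge1$ moderate and independent of $\gamma$. Let $k=h+1$. Multiplying these matrices and enlarging $B$, we get

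$$\|\partial\xi^\ell/\partial x\|\le Br_{\ell-1}^{2k}\quad(0\le\ell\le h),\qquad\|\nabla u^h-\nabla P\|\le B\gamma^2r_h^{2k}. \tag{9}$$

*Step 3: removing the growth in (9).* Start with $s=u^h$. For $\ell=h,h-1,\dots,0$, append $k$ consecutive gates

$$(1+a_\ell^2\|\xi^\ell\|^2+\eta^2s_{\rm new}^2)\,s_{\rm new}-s,$$

each time renaming $s_{\rm new}$ as $s$.

Suppose that $\gamma$ and all $a_\ell$ are at most $\eta$, and that $b=0$ and $\|x\|\le R$. By (6) and the bound on $h$, all variables have a moderate bound independent of these parameters. Each gate then errs by at most a moderate multiple of $\eta^2$. So we can fix $\eta\le1$, with moderate reciprocal, such that (a) holds.

Define $\delta_{-1}=\delta$ and, for $\ell=0,\dots,h$,

$$a_\ell=\eta\delta_{\ell-1}/(2kB),\qquad\delta_\ell=\delta_{\ell-1}a_\ell^{2k}/2.$$

Put $\gamma=\min\{\eta,\delta_h/B\}$. These numbers have polynomial length because $h$ is bounded.

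We claim that, before stage $\ell$,

$$\|\nabla s-\theta\nabla P\|\le\delta_\ell r_\ell^{2k}\quad\text{for some }\theta\in[0,1].$$

For $\ell=h$, this follows from (9). By (7) and (9), each gate of stage $\ell$ multiplies $\nabla s$ by a positive factor at most $\min\{1,(a_\ell r_\ell)^{-2}\}$. It also adds a vector of norm at most $(a_\ell/\eta)Br_{\ell-1}^{2k}$. After $k$ gates, the error relative to the new $\theta$ is therefore at most

$$\delta_\ell a_\ell^{-2k}+k(a_\ell/\eta)Br_{\ell-1}^{2k}\le\delta_{\ell-1}r_{\ell-1}^{2k}.$$

This proves the claim. After stage $0$ it gives (b). □

We end this section with a lower bound that needs no complexity assumption. The use of Chebyshev polynomials follows Nesterov's example, whose polygonal descent paths were studied by Jarre (Ref. 18).

**Theorem 4.1.** Let $k\ge1$, and let $0<\tau\le1$ be rational. In time polynomial in $k$ and the length of $\tau$, one can construct an instance of CCP($\tau$) with $n=2k+2$ and a centered starting point such that the following holds. If a polygonal path joins the starting point to a point of gap at most $\varepsilon$, and consists of feasible points whose gaps do not exceed the initial gap, then it has at least $2^k-1$ segments.

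**Proof.** The program $t_0=y$, $t_j=2t_{j-1}^2-1$ computes $t_k=\cos(2^k\arccos y)$ on $[-1,1]$. Apply Lemma 4.2 with $\delta=1/2$. Form $G$ as in Lemma 4.1, with $h=y-1$ and $K$ to be chosen. By bisection, compute a rational point with $y=-1$ and $K\|\Phi\|\le1$, and take it as the origin. Then $\|G(0)\|\le3$, so the constant $C$ of Lemma 3.2 is independent of $K$. Choose

$$K=C^2/b_0,\qquad\varepsilon=4^{-k}/C.$$

Map the path by $\Pi$ and return to the coordinates $(t,y)$. By (5), $\|\Phi\|\le b_0$ along the whole path. Also, $y$ moves from $-1$ to a value at least $1-4^{-k}\ge\cos(\pi/2^k)$. Thus $y$ first reaches the values $\cos(i\pi/2^k)$ in the order $i=2^k,\dots,1$. At these moments $|t_k-(-1)^i|\le1/2$. Since $t_k$ is affine on each segment, at least $2^k-1$ segments are needed. □

## 5. Complexity of Cubic Problems

We first encode SVL in a continuously differentiable mapping. The recursive halving of the line is taken from the discrete construction in Ref. 8. Block $k$ holds a guess for a midpoint. The lower blocks work on the second half if the guess is right, and on the first half otherwise.

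**Lemma 5.1.** From an SVL instance one can construct in polynomial time a spline program for a mapping $g:R^n\to R^n$, $n=md$, with the following properties.

(a) Its intermediate values are bounded by a moderate multiple of $1+\|y\|^2$.

(b) The entries of $g'(y)$ have a moderate bound independent of $y$, and all leading principal minors of $g'(y)$ equal $1$.

(c) The mapping $g$ has a zero $y^*\in\{-1,1\}^n$ whose first $m$ components form $v_T$.

**Proof.** For $a<a'$, put

$$H(s;a,a')=\frac{2}{(a'-a)^2}\Big[(s-a)_+^2-2\big(s-\tfrac{a+a'}2\big)_+^2+(s-a')_+^2\Big].$$

This function is nondecreasing, equals $0$ for $s\le a$ and equals $1$ for $s\ge a'$. It is computed by a spline program, since $2s_+^2=s^2+s|s|$. Let $w=1/(4d+4)$ and define

$$h(s)=H(s;\tfrac14,\tfrac12),\qquad\chi_k^1(s)=H(s;\tfrac12+kw,\tfrac12+(k+1)w),$$

$$\chi_k^0(s)=\chi_k^1(1-s),\qquad\chi_k=\chi_k^0+\chi_k^1,$$

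$$\psi_k(s)=1-H(s;2^{-k-1},2^{-k})-H(-s;2^{-k-1},2^{-k}).$$

*Definition of $g$.* Write $y=(y_1,\dots,y_d)$ with $y_k\in R^m$. Put $i_d=0$ and, for $k=d,\dots,1$,

$$p_k=v_{i_k+2^{k-1}},\qquad c_k=\prod_{l=1}^mh(p_{k,l}\,y_{k,l}),\qquad i_{k-1}=i_k+\sigma_k2^{k-1},$$

where $\sigma_k=1$ if $c_k>1/2$ and $\sigma_k=0$ otherwise. For $k=1,\dots,d$, put

$$a_k=\prod_{j>k}\chi_k(c_j),\qquad\beta_k=\prod_{j<k}\prod_{l=1}^m\psi_k(g_{j,l}),\qquad g_k=y_k-\beta_ka_kp_k. \tag{10}$$

At $y_k^*=v_{2^d-2^{k-1}}$, all $c_k$, $a_k$ and $\beta_k$ equal $1$, and $g=0$. This proves (c).

*The Jacobian.* For a bit string $\sigma=(\sigma_{k+1},\dots,\sigma_d)$, let $p_j^\sigma$ and $c_j^\sigma$ be the results of the recursion when these bits are prescribed. Then

$$a_kp_k=\sum_\sigma p_k^\sigma\prod_{j>k}\chi_k^{\sigma_j}(c_j^\sigma),$$

because only the true string can give a nonzero term. Hence $a_kp_k$ is a continuously differentiable function of $y_{k+1},\dots,y_d$, with a moderate derivative. By (10),

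$$dg_k+a_kp_k\,d\beta_k=dy_k-\beta_k\,d(a_kp_k).$$

Since $\beta_k$ is a function of $g_1,\dots,g_{k-1}$, this reads $L\,dg=U\,dy$. Here $L$ is unit lower triangular, $U$ is unit upper triangular, and both have moderate entries. This proves (b).

*The program.* We must evaluate (10) without knowing the vertices $v_i$. Extend the circuits $S$ and $V$ to real arguments by writing AND as a product and NOT as $1-s$, with affine conversion between signs and bits. Put

$$\hat y_{j,l}=2H(y_{j,l};-\tfrac14,\tfrac14)-1.$$

For $j=d,\dots,1$, compute

$$\tilde c_j=V\big(\hat y_j,(\tilde\sigma_d,\dots,\tilde\sigma_{j+1},1,0,\dots,0)\big)\prod_l\big(h(y_{j,l})+h(-y_{j,l})\big),$$

$$\tilde\sigma_j=H(\tilde c_j;\tfrac12-w,\tfrac12+w),$$

where the second argument of $V$ lists the $d$ binary digits of an index. Then compute

$$\tilde v=v_0\prod_j(1-\tilde\sigma_j)+\sum_j\tilde\sigma_j\hat y_j\prod_{j'<j}(1-\tilde\sigma_{j'}),\qquad\tilde a_k=\prod_{j>k}\chi_k(\tilde c_j),$$

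$$\tilde p_k=\lambda_k\hat y_k+(1-\lambda_k)S(\tilde v),\qquad\lambda_k=H(\tilde c_k;0,\tfrac14).$$

Finally, evaluate (10) with $\tilde a_k\tilde p_k$ in place of $a_kp_k$. The displayed quantities lie in $[-1,1]$ componentwise, which gives (a). It remains to show that $\beta_k\tilde a_k\tilde p_k=\beta_ka_kp_k$.

Call $j$ *clear* if $|c_j-1/2|\ge w$. Suppose that $\tilde\sigma_{j'}=\sigma_{j'}$ for all $j'>j$. Then $\tilde c_j=c_j$. Indeed, both vanish if some $|y_{j,l}|\le1/4$; otherwise $\hat y_j$ is the sign vector of $y_j$, and the promise applies. If $j$ is clear, it follows that $\tilde\sigma_j=\sigma_j$.

Consequently $\tilde a_k=a_k$ if all $j>k$ are clear. If they are not, the largest unclear index gives a zero factor in both products, so again $\tilde a_k=a_k$.

Now assume that $\beta_ka_k\ne0$. Then $|c_j-1/2|>kw$ for $j>k$, so $\tilde c_k=c_k$. If $c_k>0$, then $\hat y_k=p_k$. It is therefore enough to prove that $S(\tilde v)=p_k$ when $c_k\le1/4$.

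In that case $\chi_{k'}(c_j)=1$ whenever $k'<k\le j$. Since $\beta_k\ne0$, we have $\|g_j\|_\infty<2^{-k}$ for $j<k$. Hence

$$\beta_j=1,\qquad\|y_j-a_jp_j\|_\infty\le1/2\qquad(j<k).$$

Downward induction from $j=k-1$ gives $a_j=1$ and $c_j=1$ for all $j<k$. Thus all indices are clear, and $i_0=i_k+2^{k-1}-1$. The vector $\tilde v$ equals $p_j$ for the least $j$ with $\sigma_j=1$, or $v_0$ if there is no such $j$. In both cases $\tilde v=v_{i_0}$, so $S(\tilde v)=p_k$. □

When this program is turned into a network, the Jacobian condition must also hold at points where the gate equations fail. At such points the verifier cannot be trusted. We add a term proportional to the squared residual of the gates, and use Lemma 4.3 to bring it back to degree three.

**Lemma 5.2.** From an SVL instance one can construct in polynomial time a mapping $G:R^N\to R^N$ of degree at most three, a moderate $B$, and a linear map $\Gamma:R^N\to R^m$ such that $G'(\xi)\in\mathcal L_N(B)$ for all $\xi$, and the zero $\xi^*$ of $G$ satisfies $\|\Gamma\xi^*-v_T\|_\infty\le1/4$.

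**Proof.** *Step 1: positive principal minors.* Take $g$ from Lemma 5.1. By property (b), there are a moderate $B'$ and a number $\nu_0>0$ with moderate reciprocal such that every matrix within distance $\nu_0$ of some $g'(y)$ lies in $\mathcal L_n(B')$. Take $A$ from Lemma 3.1 for this class and $\tau=1$. Put

$$E(y)=A^Tg(Ay)-y,\qquad\bar y=A^{-1}y^*.$$

Then $E(\bar y)=-\bar y$. Choose $0<\nu\le\min\{1,\nu_0/\|A^{-1}\|^2\}$ with moderate reciprocal. The matrix $I+E'(y)-\nu I$ is a $P_*(1)$-matrix, so all principal minors of $I+E'(y)$ are at least $\nu^n$. Fix moderate bounds $B_0\ge\sup_y\|E'(y)\|_\infty$ and $R_0\ge\|\bar y\|_\infty$, and put $B_1=n(B_0+1)^n/\nu^n$.

Call a matrix *regular* if each principal submatrix has positive determinant and an inverse of $\infty$-norm at most $B_1$. We claim that

$$I+\Theta_1E'(y)\Theta_2+D\quad\text{is regular} \tag{11}$$

for all $y$ and all diagonal matrices $0\le\Theta_1,\Theta_2\le I$ and $D\ge0$.

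For $D=0$, each principal minor is multiaffine in the entries of $\Theta_1\Theta_2$. At the vertices of $[0,1]^n$ it equals $1$ or a principal minor of $I+E'(y)$. So it is at least $\nu^n$. For general $D$, the submatrix with index set $Z$ therefore has determinant at least $\nu^n\prod_{i\in Z}(1+D_{ii})$. Its cofactors have modulus at most $(B_0+1)^n\prod_{i\in Z}(1+D_{ii})$. This proves (11).

Fix

$$\delta=1/(16B_1\max\{1,\|A\|_\infty\}).$$

*Step 2: a network that is accurate for small offsets.* Let $\kappa$ be the odd quadratic spline whose derivative is $1$ on $[0,R_0]$, decreases linearly to $0$ on $[R_0,R_0+1]$, and vanishes afterwards. Put $\bar E(z)=E(\kappa(z_1),\dots,\kappa(z_n))$. Column $i$ of $\bar E'(z)$ vanishes when $|z_i|\ge R_0+1$.

Begin a network with input $y$ by the gates

$$(1+\eta^2y_i^2+\eta^2z_i^2)z_i-y_i,\qquad i=1,\dots,n.$$

For offsets of modulus at most $1$, (6) and (7) give

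$$|z_i|\le1+1/\eta,\qquad dz_i/dy_i=\theta_i+\rho_i,\qquad0<\theta_i\le1,\quad|\rho_i|\le\min\{1,\eta|z_i|\}.$$

For zero offsets and $y=\bar y$, we have $|z_i-\bar y_i|\le2\eta^2R_0^3$. Choose $\eta\le1$ such that $B_0\eta(R_0+1)$ and $2B_0\eta^2R_0^3$ are at most $\delta/2$. Append the network of Lemma 4.2 for $\bar E$ on $\|z\|_\infty\le1+1/\eta$, with accuracy $\delta/4$.

Let $t$ and $\Phi$ denote all variables and gates so far. The output $o$ satisfies

$$\|o(\bar y;0)+\bar y\|_\infty\le\delta. \tag{12}$$

Moreover, for *every* $y\in R^n$ and $\|b\|\le b_0$, there are a point $y'$ and a diagonal $0\le\Theta_2\le I$ with

$$\|o'(y;b)-E'(y')\Theta_2\|_\infty\le\delta. \tag{13}$$

Here the approximation contributes at most $\delta/2$, because $|dz_i/dy_i|\le2$. The terms $\rho_i$ contribute at most $\delta/2$, because only columns with $|z_i|\le R_0+1$ matter.

*Step 3: arbitrary offsets.* Let $B_2\ge1$ be a moderate bound on $\|\partial(y,t)/\partial y\|_\infty$, valid for all $y$ and $b$. Put $\lambda=B_2/b_0^2$ and

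$$P_i(y,t)=o_i+\lambda\|\Phi(y,t)\|^2y_i,\qquad i=1,\dots,n.$$

These polynomials have degree at most seven. On the set $\Phi=b$ they equal $o_i(y;b)+\lambda\|b\|^2y_i$.

For each $i$, append the network of Lemma 4.3 for $P_i$, with input $(y,t)$ and last variable $s_i$. Use a moderate $R\ge\|(\bar y,t(\bar y;0))\|$ and accuracy $\delta/(B_2n')$, where $n'$ is the dimension of $(y,t)$. For arbitrary offsets in the complete network, the chain rule shows that the Jacobian of $y\mapsto y+s$ is

$$M=I+\Theta_1\big(o'(y;b)+\lambda\|b\|^2I\big)+\Delta,\qquad\|\Delta\|_\infty\le\delta.$$

Here $0\le\Theta_1\le I$ is diagonal, and $b$ collects the offsets of Step 2.

If $\|b\|\ge b_0$, then $\lambda\|b\|^2\ge\|o'\|_\infty$. In each row of $M-\Delta$, the diagonal entry then exceeds the sum of the moduli of the other entries by at least $1$. So $M-\Delta$ is regular. If $\|b\|<b_0$, then (11) and (13) show that $M-\Delta$ is within $\delta$ of a regular matrix.

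Thus $M$ is always within $2\delta\le1/(2B_1)$ of a regular matrix. By the Neumann series, its principal submatrices have positive determinants and inverses of $\infty$-norm at most $2B_1$. Its principal minors are therefore at least $(2B_1)^{-n}$. Its entries have a moderate bound, as for every network. Lemma 4.1, with $h=y+s$ and $K=1$, now gives $G$ and $B$.

*Step 4: the zero.* The $y$-part $y^\circ$ of $\xi^*$ is the zero of $y\mapsto y+s(y;0)$. By Hadamard's theorem, the inverse of this mapping has Lipschitz constant $2B_1$ in the maximum norm. By (12) and Lemma 4.3(a), $\|\bar y+s(\bar y;0)\|_\infty\le2\delta$. Hence

$$\|Ay^\circ-y^*\|_\infty\le4B_1\delta\|A\|_\infty\le1/4.$$

Let $\Gamma\xi$ be the first $m$ components of $Ay$. □

For the reduction in the other direction, we follow a homotopy in exponentially many short steps.

**Lemma 5.3.** CCP($\tau$) reduces to SVL, in time polynomial in the lengths of the instance and of $\tau$.

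**Proof.** Let $\mu=\min\{\varepsilon/(2n),\ \min_ix_i^0F_i(x^0)\}$. For $x>0$, put

$$H(x)=F(x)-\mu X^{-1}e,\qquad w=H(x^0)\ge0.$$

Suppose that $H(x)=\theta w$ with $0\le\theta\le1$. Apply (4) to $(x,\mu X^{-1}e)$ and $(x^0,F(x^0)-\theta w)$. Since $F(x^0)-\theta w\ge\mu(X^0)^{-1}e$, we get

$$\mu\sum_i(x_i/x_i^0+x_i^0/x_i)\le(1+\tau)\big(n\mu+(x^0)^TF(x^0)\big).$$

So $x\in[2/R,R/2]^n$ for a moderate $R\ge2$. On $\Omega=[1/R,R]^n$, inequality (3) with $D^2=XY/\mu$ yields

$$\|x-y\|\le C\|H(x)-H(y)\|,\qquad C=(1+\tau)R^2/\mu.$$

In particular, $\|H'(x)^{-1}\|\le C$. The set of $\theta\in[0,1]$ for which $H(x)=\theta w$ is solvable is thus open and closed, and it contains $1$. Hence a unique solution $x(\theta)$ exists on $[0,1]$, with Lipschitz constant $C\|w\|$.

Choose $\rho\le1/R$, with moderate reciprocal, such that $H'$ varies by at most $1/(4C)$ between points of $\Omega$ at distance at most $2\rho$. Let $\hat H$ be the piecewise affine interpolant of $H$ on the standard simplicial subdivision of a uniform grid in $\Omega$. For a mesh with moderate reciprocal, $\hat H-H$ has Lipschitz constant at most $1/(4C)$ and norm at most $\min\{\rho/(8C),\mu/R\}$. Then $\hat H$ is injective, and it can be evaluated exactly at rational points in polynomial time.

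Consider the ball of radius $\rho$ about $x(\theta)$, which lies in $\Omega$. For any $\bar x$ in this ball, the map

$$x\mapsto x-H'(\bar x)^{-1}(\hat H(x)-\theta w) \tag{14}$$

has Lipschitz constant at most $1/2$ on the ball and moves its center by at most $\rho/8$. So the unique solution $\hat x(\theta)$ of $\hat H(x)=\theta w$ exists and lies within $\rho/4$ of $x(\theta)$.

Take a moderate $T=2^d-1\ge\max\{1,2C\|w\|/\rho\}$, and put $\theta_i=1-i/T$. Each $\hat x(\theta_i)$ solves a nonsingular linear system of polynomial length, so its denominators are moderate. The point $\hat x(\theta_{i-1})$ lies within $3\rho/4$ of $x(\theta_i)$. Starting there, we iterate (14) with polynomially many digits and round by continued fractions (Ref. 19). This computes $\hat x(\theta_i)$ exactly in polynomial time. In the same way, $\hat x(\theta_0)$ is computed from $x^0$.

Let $v_i$ be a canonical fixed-length encoding of $(i,\hat x(\theta_i))$. We have just described the successor circuit. The verifier checks the encoding, membership in $\Omega$, and $\hat H(x)=\theta_iw$. The promise of SVL holds by injectivity. Finally, $x=\hat x(0)$ satisfies $\|H(x)\|\le\mu/R$. Hence $0\le F_i(x)\le2\mu/x_i$ for every $i$, so $x$ is feasible with gap at most $\varepsilon$. □

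These lemmas give the main result.

**Theorem 5.1.** For every $\tau>0$, CCP($\tau$) and SVL reduce to each other in polynomial time. Hence CCP($\tau$) is PromiseUEOPL-complete, and under the assumptions in (F2) it has no randomized polynomial-time algorithm. Hardness holds even when the starting point is centered. For rational $\tau$, both reductions are also polynomial in the binary length of $\tau$.

**Proof.** The classes of $P_*(\tau)$-mappings increase with $\tau$. So we may take $\tau$ rational, and $\tau\le1$ in the proof of hardness. Lemma 5.3 gives one reduction.

For the other, take $G$, $B$ and $\Gamma$ from Lemma 5.2. Enlarge $B$ so that $\|G(0)\|\le B$, and apply Lemma 3.2. By Hadamard's theorem, $G^{-1}$ has a moderate Lipschitz constant $C'$. Choose $\varepsilon>0$, with moderate reciprocal, such that $CC'\|\Gamma\|\varepsilon\le1/4$. If $z$ is feasible with gap at most $\varepsilon$, then (5) gives

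$$\|\Gamma\Pi(z)-v_T\|_\infty\le1/2.$$

Thus $v_T$ is the sign vector of $\Gamma\Pi(z)$. The remaining assertions follow from (F1) and (F2). □

**Remark 5.1.** The hard instances satisfy the structural hypotheses of Algorithm 4.1 of Ref. 6, and their starting points lie in every wide neighborhood of the central path. That algorithm solves them in polynomially many iterations. Therefore, unless SVL has a polynomial-time algorithm, its nonlinear subproblems cannot all be solved to the prescribed accuracy in time polynomial in the length of the instance.

**Remark 5.2.** Linear CPs with P-matrices belong to PromiseUEOPL (Ref. 8). Hence each such problem, however large its own value of $\tau$, reduces to a cubic problem with any prescribed $\tau>0$. The dimension $n$ of the cubic problem does not depend on $\tau$, so one may take $\tau=2^{-n}$. In contrast, for fixed $\tau$, instances of degree at most two are solvable in polynomial time by Proposition 2.1 and Ref. 1.

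**Remark 5.3.** The results have two limitations. Our instances have coefficients and tolerances of polynomial binary length but exponential range. So they do not exclude algorithms that are polynomial in $1/\varepsilon$ and the magnitudes of the data. Also, Proposition 2.1 uses the $P_*$-property on all of $R^n$. We do not determine the complexity for quadratic mappings that are $P_*(\tau)$ only on the nonnegative orthant.
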